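# Size Constrained Distance Clustering in Fixed Dimension: A Polynomial Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of splitting $n$ points of $\mathbb R^d$ into clusters of prescribed sizes $m_1,\dots,m_k$, minimizing the sum of the $p$-th powers of the $L_p$ distances from the centroids. The number $k$ and the sizes are arbitrary, while $d$ and the rational $p\ge1$ are fixed. If the sizes must be met exactly, the optimum is NP-hard to approximate, even on the line. We prove:

(*i*) An absorption property: if an assignment is almost balanced in every cell of a suitable hierarchy, it can be repaired at low cost, with an error on the sizes that is independent of the number of levels;

(*ii*) A decomposition of any optimal solution into independent local parts and one global part with polynomially many possible signatures;

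(*iii*) As the main result, for every $\varepsilon>0$, a deterministic polynomial time algorithm that returns exactly $k$ clusters, the $i$-th of size between $\lfloor(1-\varepsilon)m_i\rfloor$ and $\lceil(1+\varepsilon)m_i\rceil$, whose cost is at most $1+\varepsilon$ times the optimum for the exact sizes.

**Keywords:** clustering, size constraints, approximation schemes

**Mathematics Subject Classification:** 68W25, 68Q25, 68T10

## 1. Introduction

In distance clustering, a set of points is divided into groups that are concentrated around their centroids. Often the cardinality of each group is dictated in advance, for instance by the resources that will serve it. Heuristics for constraints of this kind have long been available [4], but they give no guarantee on the cost.

Bertoni, Goldwurm, Lin and Saccà [2] studied the problem in which the whole list of sizes $m_1,\dots,m_k$ belongs to the instance. They proved it NP-hard already in dimension 1, for every norm $L_p$, and asked for efficient approximation algorithms in that case. Their reduction in fact rules out any reasonable approximation with exact sizes (Fact 1 below). The real question is therefore whether the optimal cost can be approached when each size is allowed a small relative error.

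The known approximation schemes restrict either $k$ or the sizes. Those for general constraints, such as [3], take time exponential in $k$. For unbounded $k$, schemes are known when all clusters have the same capacity. Arora, Raghavan and Rao [1] gave a quasi-polynomial one for planar $k$-median that exceeds the capacity by a factor $1+\varepsilon$. Cohen-Addad [7] presented schemes that respect the capacity, in quasi-polynomial time for doubling metrics and in polynomial time for planar $k$-median. Recently, Cheng, Mo and Ding [6] obtained constant ratios in polynomial time and low dimension, using $(1+\varepsilon)k$ clusters. An arbitrary list of capacities, to be placed freely, was considered by Chakrabarty, Krishnaswamy and Kumar [5] for the $k$-center objective. When centers may coincide, they obtain ratio $O(\log n/\varepsilon)$ with overload $1+\varepsilon$, or a constant ratio with overload $2+\varepsilon$.

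Here we give a polynomial time approximation scheme for **arbitrary prescribed sizes, in every fixed dimension and for every rational $p\ge1$**. It returns exactly $k$ clusters and controls every size from above and from below. This answers the question of [2] about dimension 1. To our knowledge, no such scheme was known even on the line.

There are two obstacles. The first is geometric: a hierarchical partition separates some points from their centroids at a scale far above their distance (the "badly cut" pairs of [7, 8]). We let nearby clusters absorb the resulting imbalance, and prove that the errors do not add up over the levels. Our partition combines the random hierarchies of [19] with the small boundary property of the David–Mattila cubes [9]. The absorption lemma is a tolerant form of the usual multiscale bound on transport cost (see [10]).

The second obstacle is that the rounded sizes still take about $\log n$ values, and each must be used an exact number of times. A dynamic program that counts them is quasi-polynomial. We isolate $O(\log n)$ regions with expensive exchanges and make the other regions independent by shifting [11]. The latter are then coordinated by a program with $O(\log n)$ integer variables. This step borrows from scheduling the distinction between large and small items [12], the use of few integer variables [14] and a rounding argument [18]. The program is solved by the recent singly exponential algorithm of the preprint [13]. With the earlier algorithm of Reis and Rothvoss [16] in its place, our running time would be $n^{O(\log\log\log n)}$ times a polynomial in the input length.

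Section 2 fixes the notation. Section 3 builds the hierarchy, Section 4 proves the absorption results and Section 5 decomposes an optimal solution. Section 6 describes the dynamic programs, and Section 7 contains the algorithm and the main theorem.

## 2. Definitions and preliminaries

We fix an integer $d\ge1$ and a rational $p\ge1$. We write $\|\cdot\|$ for the $p$-norm and $B(z,r)$ for its closed balls. The cost of a finite set $A$ is $W(A)=\min_{c\in\mathbb R^d}\sum_{x\in A}\|x-c\|^p$, and a minimizer is a *centroid* of $A$. A *$k$-clustering* is a partition into $k$ nonempty clusters, and its cost is the sum of their costs.

**Definition 1. (SCC-$d$ [2])**
An instance consists of a set $X\subset\mathbb Z^d$ of $n$ points and positive integers $m_1,\dots,m_k$ with sum $n$. We denote by OPT the least cost of a $k$-clustering $A_1,\dots,A_k$ of $X$ with $|A_i|=m_i$ for all $i$.

**Definition 2. ($\varepsilon$-solution)**
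An *$\varepsilon$-solution* is a $k$-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ such that
$$\lfloor(1-\varepsilon)m_i\rfloor\le|A_i|\le\lceil(1+\varepsilon)m_i\rceil\qquad(i=1,\dots,k).$$

Some freedom on the sizes is necessary.

**Fact 1.** Unless P = NP, no polynomial time algorithm for SCC-1 meets the sizes exactly with cost at most $2^n\,\mathrm{OPT}$.

**Proof:**
In the reduction of [2, Theorem 13], $X$ is made of runs of consecutive integers, and it is NP-hard to decide whether the sizes can be met with every cluster inside a run. If they can, $\mathrm{OPT}\le n^{p+1}$. Set the gaps between runs to $2^{n+2}n^2$. A cluster meeting two runs then costs more than $2^nn^{p+1}$, so the algorithm would decide the question. □

Constants in $O(\cdot)$ depend only on $d$ and $p$, while those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. It suffices to compute an $O(\varepsilon)$-solution for every small enough $\varepsilon$. We set $\delta=1/\lceil\varepsilon^{-p}\rceil$ and exclude the trivial case where all $m_i$ equal 1.

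The unit mass at $y$ is denoted by $1_y$, and $t^+=\max(t,0)$. The counting measure of $Z\subseteq X$ is $\mu_Z$, and $\mu=\mu_X$.

**Lemma 2.** One can compute in polynomial time a set $Y\supseteq X$ with the following property. The clusters of an optimal solution can be given centers $c_1^*,\dots,c_k^*\in Y$ so that, writing $c(x)$ for the center of the cluster of $x$,
$$W^*:=\sum_{x\in X}\|x-c(x)\|^p\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

**Proof:**
For all $x\ne x'$ in $X$, let $r=\|x-x'\|_\infty$ and include in $Y$ a grid of step $\delta r/n$ on the cube $x+[-r,r]^d$. Given a cluster $A$ with at least two points, choose $x,x'\in A$ maximizing $r$. The cube contains a centroid of $A$, and $W(A)^{1/p}\ge r/2$. By Minkowski's inequality, moving the centroid to the nearest grid point increases the $p$-th root of the cost by at most $d\delta r$. □

We rescale so that distinct points of $Y$ are at distance at least $C_0n$. The constant $C_0\ge12/\delta$ depends on $\varepsilon$ and is fixed in the proof of Theorem 8. In particular $W^*\ge C_0n$.

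The algorithm only compares or rounds single distances and their $p$-th powers, which are algebraic numbers of bounded degree. All the costs it adds are rational. Hence the difficulty with sums of radicals pointed out in [2] does not arise.

We shall use the following result.

**Theorem 3. ([13])** A mixed integer linear program with $r$ integer variables, any number of continuous variables and encoding length $s$ can be solved in deterministic time $2^{O(r)}s^{O(1)}$.

## 3. Cells with thin boundaries

Let $J=2\cdot5^d$, and let $R\ge46J$ be an integer such that $R^p$ is an integer. Put $\Delta_\ell=R^\ell$ for $\ell\in\mathbb Z$. Choose integers $h_1$, $h_2\ge h_1$ and $H\ge2h_2$, in this order, so that
$$2^{-h_1}\le\delta,\qquad 2^{-h_2}R^{ph_1}\le\delta^2,\qquad R^{ph_2}/H\le\delta^2. \tag{1}$$
Let $L_0$ be the least integer with $\Delta_{L_0}\ge\operatorname{diam}Y$. A *seed* consists of indices $i_0,\dots,i_{H-1}\in\{1,\dots,J\}$ and an integer $L\in[L_0,L_0+H)$. There are $O_\varepsilon(1)$ seeds.

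A seed defines nested partitions of $Y$ into *cells*, each cell $Q$ having a *pole* $z_Q\in Y$. The cells of level 0 are the single points, which are their own poles.

For $\ell\ge1$, fix an ordered maximal set $G_\ell\subseteq Y$ with mutual distances greater than $\Delta_\ell$. For $z\in G_\ell$ consider the $2J$ radii $r=\Delta_\ell+23i\Delta_{\ell-1}$, $0\le i<2J$. The shells
$$\{y:\ \big|\|y-z\|-r\big|\le11\Delta_{\ell-1}\}$$
are disjoint and lie in $B(z,2\Delta_\ell)$. Sort them by increasing $\mu$-measure, and let $r_z$ be the radius of the one in position $i_{\ell\bmod H}$. This *chosen shell* has measure at most $\mu(B(z,2\Delta_\ell))/J$.

Give each cell $Q'$ of level $\ell-1$ to the first $z\in G_\ell$ with $\|z_{Q'}-z\|\le r_z$. The union of the cells given to $z$, if nonempty, is a cell of level $\ell$ with pole $z$.

The cells of levels $0,\dots,L$ form a tree of polynomial size with root $Y$. Cells of different levels are regarded as distinct. For a cell $Q$ of level $\ell(Q)$ we put
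$$\Delta_Q=\Delta_{\ell(Q)},\qquad N(Q)=X\cap B(z_Q,11\Delta_Q),\qquad M(Q)=|N(Q)|.$$
By induction $Q\subseteq B(z_Q,3\Delta_Q)$, and $N(Q')\subseteq N(Q)$ for every child $Q'$ of $Q$. A ball of radius $O(\Delta_\ell)$ contains $O(1)$ poles of level $\ell$. So a cell has $O(1)$ children, and a point lies in $O(1)$ sets $N(Q)$ of each level.

**Lemma 4.**

1. For every seed, every cell $Q$ of level $\ell$ and every $h\ge0$, at most $2^{-h}M(Q)$ points $x\in X$ admit a $y\in Y$ such that $\|x-y\|\le\Delta_{\ell-h}$ and exactly one of $x,y$ lies in $Q$.
2. Let $x,y\in Y$, $0\le h\le H$ and $\|x-y\|\le\Delta_{\ell-h}$. For a uniformly random seed, $x$ and $y$ lie in different cells of level $\ell$ with probability at most $2^{-h}$.

**Proof:**
We may assume $h\le\ell$, since otherwise $x=y$. Let $E_i$ be the set of points $y$ with $\big|\|y-z\|-r_z\big|\le4\Delta_{i-1}$ for some $z\in G_i$.

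Suppose that $\|x-y\|\le\Delta_{i-1}$ and that $x,y$ lie in different cells of level $i$. Let $z$ be the earlier of the poles of these two cells. The poles of the level $i-1$ cells of $x$ and $y$ are both within $4\Delta_{i-1}$ of $x$, and exactly one of them lies in $B(z,r_z)$. Hence $x\in E_i$. Points separated at level $\ell$ are separated at all lower levels, so in both statements separation implies
$$x\in E_\ell\cap\dots\cap E_{\ell-h+1}.$$

At most $5^d$ points of $G_i$ are within $2\Delta_i$ of $x$, and each puts $x$ in $E_i$ for at most one of the $J$ values of the index. Thus $\Pr[x\in E_i]\le1/2$. Any $H$ consecutive levels use independent indices, which proves 2.

For $S\subseteq\mathbb R^d$ let $S[r]$ be the union of the balls of radius $r$ centered in $S$. Let $\hat E_\ell$ be the union of the chosen shells of level $\ell$. Summing over the shells that meet $S$ gives
$$\mu(S\cap\hat E_\ell)\le\frac{5^d}{J}\,\mu(S[4\Delta_\ell])=\frac12\,\mu(S[4\Delta_\ell]). \tag{2}$$
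We claim that $\mu(S\cap E_\ell\cap\dots\cap E_{\ell-h+1})\le2^{-h}\mu(S[7\Delta_\ell])$. This is clear for $h=0$. For $h>0$, apply the induction hypothesis to $S\cap E_\ell$ at level $\ell-1$, observe that
$$(S\cap E_\ell)[7\Delta_{\ell-1}]\subseteq S[7\Delta_{\ell-1}]\cap\hat E_\ell,$$
and use (2). Taking $S=B(z_Q,4\Delta_\ell)$ proves 1. □

## 4. Absorption results

We now replace assignments by objects that need not be balanced, and charge for the imbalance.

The *ports* of a cell $Q$ are the $O_\varepsilon(1)$ cells of level $\max(\ell(Q)-H,0)$ in its subtree. For $x\ne y$ in $Y$, take the lowest cell containing both, and its two ports containing $x$ and $y$. Let $\rho(x,y)$ be the largest $p$-th power of a distance between these ports, rounded up to an integer. Put $\rho(x,x)=0$. Then $\rho(x,y)\ge\|x-y\|^p$.

An *allowance* is a nonnegative function $a$ on cells. The *penalty* of a signed measure $u$ on $Y$ is
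$$\operatorname{pen}_a(u)=\sum_Q\Delta_Q^p\,\big(|u(Q)|-a(Q)\big)^+.$$

**Definition 3. (Plan)**
A *plan* $(\pi,\nu)$ consists of a multiset $\pi$ of ordered pairs of points of $Y$ and a nonnegative measure $\nu$ on $Y$. Let $\pi^1$ and $\pi^2$ be the measures counting the first and the second ends of the pairs. The *value* of the plan for a set $Z\subseteq X$ and an allowance $a$ is
$$\operatorname{val}_{Z,a}(\pi,\nu)=\sum_{(x,y)\in\pi}\rho(x,y)+\frac1\delta\Big(\operatorname{pen}_a(\mu_Z-\pi^1)+\operatorname{pen}_a(\pi^2-\nu)\Big).$$

The value does not increase when $a$ grows. Moreover, for disjoint $Z$ and $Z'$,
$$\operatorname{val}_{Z\cup Z',\,a+a'}(\pi+\pi',\nu+\nu')\le\operatorname{val}_{Z,a}(\pi,\nu)+\operatorname{val}_{Z',a'}(\pi',\nu'). \tag{3}$$

The next lemma shows that an allowance $\eta M$, granted at all levels at once, perturbs the weight of each point by only $O(\eta)$.

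**Lemma 5. (Absorption)**
Let $\eta>0$, and let $u=u^+-u^-$ be a signed measure on $Y$ with $|u(Y)|\le2\eta n$. There are functions $\alpha,\beta:X\to[0,O(\eta)]$ and a nonnegative measure $\gamma$ on $Y\times Y$, with marginals $u^++\alpha\mu$ and $u^-+\beta\mu$, such that
$$\sum_{x,y}\gamma(x,y)\|x-y\|^p=O(\operatorname{pen}_{\eta M}(u)).$$

**Proof:**
Let $\theta=C\eta$, where $C=O(1)$ is chosen below. We define numbers $f(Q)$, $e(Q)$ and *burdens* $b_Q(x)\ge0$ by the following rules.

- A point $x\in X$ is *saturated at level $\ell$* if $\sum_{\ell(Q)\ge\ell+2}b_Q(x)\ge\theta$.
- A cell $Q$ of level $\ell\ge1$ is *closed* if more than half of $N(Q)$ is saturated at level $\ell$.
- We set $f(Q)=0$ if $|u(Q)|>2\eta M(Q)$, or if $Q$ or its parent is closed. Otherwise $f(Q)=u(Q)$.
- We set $e(Q)=f(Q)-\sum_{Q'}f(Q')$, where $Q'$ ranges over the children of $Q$.
- For $\ell(Q)\ge1$, the function $b_Q$ spreads $|e(Q)|$ evenly over the points of $N(Q)$ that are not saturated at level $\ell(Q)$. For a leaf, it puts $|e(Q)|$ on the point itself.

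The burdens of level $\ell$ depend only on those of higher levels, so the rules are well founded. We have $e(Q)=0$ for closed cells, and $|e(Q)|=O(\eta)M(Q)$ for all cells. Hence the spreading is possible, and each level puts a burden $O(\eta)$ on each point. By considering the lowest positive level that burdens $x$, we see that the total burden of $x$ is at most $\theta+O(\eta)$.

Put $g=u-f$ and $\Phi=\sum_Q\Delta_Q^p|g(Q)|$. The function $g$ vanishes at the root. For an internal cell $e(Q)=\sum_{Q'}g(Q')-g(Q)$, so
$$\sum_x\sum_{\ell(Q)\ge1}\Delta_Q^p\,b_Q(x)=\sum_{\ell(Q)\ge1}\Delta_Q^p|e(Q)|=O(\Phi). \tag{4}$$
If $g(Q)\ne0$, then $g(Q)=u(Q)$ and there are two cases. Either $|u(Q)|>2\eta M(Q)$, and then $|u(Q)|\le2(|u(Q)|-\eta M(Q))$. Or $|u(Q)|\le2\eta M(Q)$, and $Q$ or its parent is closed. Therefore
$$\Phi\le2\operatorname{pen}_{\eta M}(u)+O(\eta)\sum_{Q\text{ closed}}\Delta_Q^pM(Q)\le2\operatorname{pen}_{\eta M}(u)+O(\eta)\sum_x\ \sum_{\ell:\ x\text{ saturated at }\ell}\Delta_\ell^p.$$
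The inner sum is at most twice its largest term. By the definition of saturation, it is thus at most $(2/\theta)\sum_{\ell(Q)\ge1}\Delta_Q^pb_Q(x)$. Using (4) we get
$$\Phi\le2\operatorname{pen}_{\eta M}(u)+O(\eta/\theta)\,\Phi,$$
with a constant independent of $C$. For $C$ large enough, $\Phi\le4\operatorname{pen}_{\eta M}(u)$.

Now send the signed amount $g(Q)$ from each cell to its parent. Attach to the leaf $y$ a source $u^+(y)$ and a sink $u^-(y)$, both located at $y$. Attach to each cell $Q$ terminals of weight $b_Q(x)$ located at the points $x$; these are sources if $e(Q)<0$ and sinks if $e(Q)>0$. Flow is conserved at every cell. Decompose it into simple source-to-sink paths, and let $\gamma$ record the locations of their ends. The marginals of $\gamma$ have the required form.

If the highest cell $Q$ of a path is a leaf, the two ends coincide. Otherwise both ends lie in $B(z_Q,11\Delta_Q)$, and the path uses an edge between $Q$ and a child, because $Q$ does not carry both sources and sinks. So the cost of $\gamma$ is at most $(22R)^p\Phi$. □

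**Proposition 6.** Let $\delta\le\eta=O(\delta)$. Let $(\pi,\nu)$ be a plan with $\nu=\sum_{i=1}^k\lambda_i1_{c_i}$ and $\lambda_i=(1\pm O(\delta))m_i$, and put $V=\operatorname{val}_{X,\eta M}(\pi,\nu)$. From $c_1,\dots,c_k$ one can compute in polynomial time a $k$-clustering of cost at most $(1+O(\varepsilon))V$ with
$$\lfloor(1-O(\delta))m_i\rfloor\le|A_i|\le\lceil(1+O(\delta))m_i\rceil.$$

**Proof:**
If $\mu-\pi^1$ or $\pi^2-\nu$ has total mass above $2\eta n$ in absolute value, the root alone gives $V\ge n\Delta_L^p$. Then every assignment to the $c_i$ is cheap enough. So we assume that Lemma 5 applies to both measures.

For measures of equal mass, let $D(\sigma,\sigma')$ be the $p$-th root of the least cost of a transport from $\sigma$ to $\sigma'$. This is a metric, and it does not increase when the same nonnegative measure is added to both arguments. Both penalties are at most $\delta V\le\varepsilon^pV$, so Lemma 5 gives
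$$D(\mu+\alpha_1\mu,\ \pi^1+\beta_1\mu)=O(\varepsilon)V^{1/p},\qquad D(\pi^2+\alpha_2\mu,\ \nu+\beta_2\mu)=O(\varepsilon)V^{1/p}.$$
Also $D(\pi^1,\pi^2)\le V^{1/p}$. Put $\alpha=\alpha_1+\alpha_2$ and $\beta=\beta_1+\beta_2$, and let $\theta=O(\delta)$ bound both. By the triangle inequality there is a transport $\gamma$ from $\mu+\alpha\mu$ to $\nu+\beta\mu$ of cost $V'\le(1+O(\varepsilon))V$.

Regard the targets of $\gamma$ as the $k$ centers, of masses $\lambda_i$, and the points $x\in X$, of masses $\beta(x)$. Start with unit mass on each point of $X$. At each step, move the mass at $x$ to the targets in the proportions $\gamma(x,\cdot)/(1+\alpha(x))$. Mass that reaches a center stays there.

After $r$ steps every point of $X$ holds at most $\theta^r$, so the next step costs at most $\theta^rV'$. In the limit we obtain a fractional assignment of $X$ to the centers. Center $i$ receives between $\lambda_i/(1+\theta)$ and $\lambda_i/(1-\theta)$. By Minkowski's inequality the cost is at most
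$$V'/(1-\theta^{1/p})^p\le(1+O(\varepsilon))V.$$

A minimum cost flow with costs $\lceil\|x-c_i\|^p\rceil$ and the stated size bounds now gives an integral assignment. Rounding the costs loses a factor at most $1+\delta$. Finally, if a cluster is empty, move into it one point from a cluster with $|A_j|>m_j$. This preserves the bounds and does not increase the cost of the clustering. □

## 5. Decomposition of an optimal solution

Fix a seed and a threshold $\tau$ with $1<\tau\le n\Delta_L^p$. Put $q_\ell=\tau/\Delta_\ell^p$ and $q_Q=q_{\ell(Q)}$, so that moving a mass $q_Q$ across $Q$ costs $O(\tau)$.

A cell is *heavy* if $M(Q)\ge q_Q$, and *light* otherwise. The root is heavy, the leaves are light, and the parent of a heavy cell is heavy. We write $Q'\preceq Q$ if $Q'$ is $Q$ or a descendant of $Q$.

**Definition 4. (Bins and blocks)**
A *bin* is a light cell with a heavy parent. A *cut level* is an integer congruent to $L$ modulo $H$. Each bin *belongs to* its lowest proper ancestor at a cut level. A *block* is a cell to which some bin belongs. For a block $U$, let $Y_U$ be the union of its bins and $Z_U=X\cap Y_U$.

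The bins partition $Y$. A block $U$ has $O_\varepsilon(1)$ bins, and their levels lie in $[\ell(U)-H,\ell(U))$. We give each block its own allowance. For a light cell $Q$, let $a_U(Q)=\delta M(Q)$ if $Q\subseteq Y_U$, and $a_U(Q)=0$ otherwise. For a heavy cell $Q$, let
$$a_U(Q)=3\delta\sum_{P\text{ bin of }U,\ P\preceq Q}q_P\ +\ \begin{cases}\delta q_U&\text{if }Q\preceq U,\\0&\text{otherwise.}\end{cases}$$

**Lemma 7.** There is $K=O(1)$ such that $\delta M+\sum_Ua_U\le K\delta M$.

**Proof:**
This is clear on light cells, so let $Q$ be heavy. We have $\sum_{U\succeq Q}q_U\le2q_Q\le2M(Q)$. Since every bin is one of the $O(1)$ children of a heavy cell, it remains to show that the sum of $q_{Q'}$ over heavy $Q'\preceq Q$ is $O(M(Q))$.

Scan these cells by increasing level. Select a cell if its set $N(\cdot)$ is disjoint from those of the cells already selected. Each scanned $Q'$ can be charged to a selected $Q''$, of no higher level, with $N(Q')\cap N(Q'')\neq\emptyset$. A given $Q''$ is charged by $O(1)$ cells per level, for a total $O(q_{Q''})=O(M(Q''))$. The sets $N(Q'')$ are disjoint subsets of $N(Q)$, and the claim follows. □

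Let $\nu^*=\sum_im_i1_{c_i^*}$. For a set $\mathcal L$ of blocks we write $Y_0=\bigcup_{U\in\mathcal L}Y_U$ and $Z_0=X\cap Y_0$. From now on $\Gamma$ is a large constant depending on $\varepsilon$. The constants in $O_\varepsilon(\cdot)$ do not depend on $\Gamma$, while those in $O_\Gamma(\cdot)$ may depend on both.

**Theorem 8. (Decomposition)**
For every large enough $\Gamma$ there are a seed, a threshold $\tau$ that is a power of 2, and a set $\mathcal L$ of blocks with
$$\tau\,(|\mathcal L|+\log_2 n)\le2W^*/\Gamma,\qquad|\mathcal L|=O_\Gamma(\log n), \tag{5}$$
together with plans $(\pi_0,\nu_0)$ and $(\pi_U,\nu_U)$, $U\notin\mathcal L$, of at most $n$ pairs each, such that:

1. $\nu_U$ is the restriction of $\nu^*$ to $Y_U$, and $|\nu_U(P)-\mu(P)|\le2\delta q_P$ for every bin $P$ of $U$;
2. the clusters with center in $Y_0$ form $O_\varepsilon(|\mathcal L|)$ groups, and $\nu_0$ puts the total size of each group on a single point, different for different groups;
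3. $\operatorname{val}_{Z_0,K\delta M}(\pi_0,\nu_0)+\sum_{U\notin\mathcal L}\operatorname{val}_{Z_U,a_U}(\pi_U,\nu_U)\le(1+O(\varepsilon))W^*$.

**Proof:**
We call the $n$ pairs $(x,c(x))$ *links*. If $x\ne c(x)$, the *scale* $j(x)$ of the link is the least $j$ with $\|x-c(x)\|\le\Delta_j$. Sums involving scales run over such links. Thus $\sum_x\Delta_{j(x)}^p=O(W^*)$.

*Choice of the seed.* A link is *broken* if its ends lie in different cells of level $j(x)+h_2$. Let $\pi^*$ be obtained from the links by replacing each broken $(x,c(x))$ with $(x,x)$. Then $\pi^{*1}=\mu$, and
$$u^*:=\pi^{*2}-\nu^*=\sum_{\text{broken}}(1_x-1_{c(x)}).$$
The ports defining $\rho$ on an unbroken link have diameter at most $6\Delta_{j(x)+h_2-H}$. By (1),
$$\sum_{(x,y)\in\pi^*}\rho(x,y)\le(1+O(\varepsilon))W^*. \tag{6}$$

By Lemma 4(1), at most $\delta M(Q)$ links of scale at most $\ell(Q)-h_1$ have exactly one end in $Q$. Hence
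$$\operatorname{pen}_{\delta M}(u^*)=O\Big(\sum_{\text{broken}}\Delta_{j(x)+h_1}^p\Big).$$
For a random seed, Lemma 4(2) bounds the expectation of this sum by $O(2^{-h_2}R^{ph_1})W^*$.

Let $\ell^*(x)$ be the largest cut level smaller than $j(x)+h_2$. Since $L$ is uniform modulo $H$, the expectation of $\sum_x\Delta_{\ell^*(x)}^p$ is $O(R^{ph_2}/H)W^*$. By (1) we can therefore fix a seed with
$$\operatorname{pen}_{\delta M}(u^*)+\sum_x\Delta_{\ell^*(x)}^p=O(\delta^2)W^*. \tag{7}$$

*Choice of $\tau$ and $\mathcal L$.* Let $F(Q)$ be the number of links of scale greater than $\ell(Q)-2H$ with an end in $Q$. Summing a geometric series for each link gives $\sum_Q\Delta_Q^pF(Q)=O_\varepsilon(W^*)$. Let $n(\tau)$ count the cells with $\Delta_Q^pF(Q)>\delta\tau$. Summing over all integer powers of 2,
$$\sum_\tau\tau\,n(\tau)\le\frac2\delta\sum_Q\Delta_Q^pF(Q)=O_\varepsilon(W^*).$$
So one of the $O_\varepsilon(\Gamma)$ largest powers of 2 not exceeding $W^*/(\Gamma\log_2n)$ satisfies $\tau\,n(\tau)\le W^*/\Gamma$. Fix this $\tau$. We have $W^*/\tau=O_\Gamma(\log n)$ and $W^*\ge C_0n$, so $\tau>1$ for a suitable constant $C_0$. Also $\tau\le W^*\le n\Delta_L^p$.

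Let $\mathcal L$ be the set of blocks with $F(U)>\delta q_U$. Then $|\mathcal L|\le n(\tau)$, and (5) holds.

Let $P$ be a bin of a block $U\notin\mathcal L$. By Lemma 4(1), at most $\delta M(P)+F(U)\le2\delta q_P$ links have exactly one end in $P$. Consequently
$$|\nu^*(P)-\mu(P)|\le2\delta q_P,\qquad|u^*(P)|\le2\delta q_P. \tag{8}$$
This gives statement 1.

*Distribution of the pairs.* The *parts* of $Y$ are $Y_0$ and the sets $Y_U$ with $U\notin\mathcal L$; we index them by $S$. For the moment let $\nu_0$ be the restriction of $\nu^*$ to $Y_0$. A pair of $\pi^*$ with both ends in $Y_S$ is put in $\pi_S$.

Any other pair is an unbroken link $(x,c(x))$, which we call *crossing*. Let $P$ and $P'$ be the bins of its ends, with $\ell(P)\ge\ell(P')$, and let $U$ be the block of $P$. If $U\notin\mathcal L$ and $P'\preceq U$, put the link in $\pi_U$. Otherwise put it in $\pi_0$. An end is *foreign* if it lies outside the part that received the link. Since the link is unbroken and leaves $P$,
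$$\ell(P')\le\ell(P)<j(x)+h_2. \tag{9}$$

We claim that the bin of a foreign end has level less than $\ell^*(x)$. If $P'\not\preceq U$, the link leaves $U$. Then $\ell(U)$ is a cut level smaller than $j(x)+h_2$, and it exceeds the levels of both bins. If $P'\preceq U$, only the end in $P'$ is foreign. The block $U'$ of $P'$ differs from $U$, so
$$\ell(P')<\ell(U')\le\ell(U)-H\le\ell(P),$$
and the claim follows from (9).

Consider the imbalances $\mu_{Z_S}-\pi_S^1$ and $\pi_S^2-\nu_S$. The first is a sum of terms $\pm1_y$ at foreign ends $y$. The second is such a sum plus the restriction of $u^*$ to $Y_S$. Each foreign end gives one term to the part containing it and one to the part that received its link.

*Light cells.* A light cell $Q$ lies in a single part, whose allowance on $Q$ is at least $\delta M(Q)$. By the claim, the light cells containing a foreign end have total weight $\sum\Delta_Q^p=O(\Delta_{\ell^*(x)}^p)$. By (7), light cells contribute $O(\delta^2)W^*$ to all the penalties together.

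*Heavy cells.* Let $U\notin\mathcal L$. By (9), every crossing link with an end in $Y_U$ is counted by $F(U)$. So each imbalance of $U$ contains at most $\delta q_U$ foreign terms, and they are all located in $U$. By (8), its absolute value on a heavy cell $Q$ is at most
$$2\delta\sum_{P\text{ bin of }U,\ P\preceq Q}q_P+\delta q_U,$$
and it is zero if $Q$ is disjoint from $U$. In all cases it is at most $a_U(Q)$. Indeed, if $Q$ is a proper ancestor of $U$, the sum contains a term $q_P\ge q_U$. Hence $U$ pays no penalty on heavy cells.

The imbalances of all the parts add up to $0$ and to $u^*$ respectively. By Lemma 7, part 0 therefore pays at most $\operatorname{pen}_{\delta M}(u^*)$ on heavy cells.

*Formation of the groups.* In every bin $P\subseteq Y_0$, group the clusters by the port of $P$ containing their center, and move the mass of each group to one point of that port. This gives statement 2. Only cells strictly below the ports are affected, so the penalty grows by $O(R^{-pH})\Delta_P^p\,\nu^*(P)$. A point $x$ with $c(x)\in P$ either lies in $N(P)$ or is farther than $\Delta_P$ from $c(x)$. As $P$ is light,
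$$\Delta_P^p\,\nu^*(P)\le\tau+\sum_{c(x)\in P}\|x-c(x)\|^p.$$
The total increase is $O(R^{-pH})\,(O_\varepsilon(\tau|\mathcal L|)+W^*)$, which is $O(\delta^2)W^*$ for large $\Gamma$.

Altogether the penalties amount to $O(\delta^2)W^*$. Together with (6), this proves statement 3. □

## 6. Plans as labellings of a tree

A *tree program* is a rooted tree with an explicit set of labels at each node. A label specifies a *state* for its node and a state for each child. A labelling is *consistent* if every non-root node gets the same state from its own label and from the label of its parent. A function of the labelling is *additive* if it is a sum of terms that depend on one label each.

We use two standard facts (see [15]). First, an additive function can be minimized for every state of the root by dynamic programming.

Second, distributions over consistent labellings have a linear description. Take a nonnegative variable for each label. Require the variables of each node to sum to 1, and require each node and its parent to induce the same distribution on the state of the node. The marginals of any distribution satisfy these conditions. Conversely, given a solution, choose from the root down a consistent labelling whose variables are positive, subtract its largest possible multiple, and repeat. Each round sets a variable to zero, so in polynomial time we obtain a distribution with the given marginals. Expectations of additive functions are linear in the variables.

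**Lemma 9.** Consider the plans with at most $n$ pairs and with $\nu$ integral of mass at most $n$. They can be mapped onto the consistent labellings of a tree program of polynomial size, in such a way that $\operatorname{val}_{Z,a}$ is additive. A plan with a given labelling can be found in polynomial time.

**Proof:**
We use the tree of cells. The state of $Q$ contains $\pi^1(Q)$, $\pi^2(Q)$ and $\nu(Q)$. For each port of $Q$, it also contains the number of pairs leaving $Q$ from that port and the number entering $Q$ at that port. The label of an internal cell also gives, for each ordered pair of its ports below different children, the number of pairs of $\pi$ from the first to the second.

We admit such a label under two conditions. The three totals must be the sums of those of the children. At each port, the number of pairs leaving the corresponding child must equal the number leaving $Q$ plus the number going to other children, and likewise for entering pairs. This can be checked because a port of $Q$ is a union of ports of a child.

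At a leaf $y$, subtracting the leaving pairs from $\pi^1(y)$ and the entering pairs from $\pi^2(y)$ must give the same nonnegative number, which counts the pairs $(y,y)$. At the root nothing leaves or enters.

A label consists of $O_\varepsilon(1)$ integers in $[0,n]$. From a consistent labelling we recover a plan from the leaves up, joining arbitrary free ends in the ports indicated. The value is additive, since $\rho$ depends only on the ports joined and the penalty of a cell depends only on its state. □

The size remains polynomial if we add to the states a constant number of counters with polynomially many values each.

## 7. The approximation scheme

Fix a seed, a threshold $\tau$ and an integer *budget* $T=O_\Gamma(\log n)$.

**Types and items.** A positive integer has *type* $t$ if it lies in $[s_t,s_{t+1})$, where $s_t=(1+\delta)^t$. Let $k_t$ be the number of sizes $m_i$ of type $t$. There are $O_\varepsilon(\log n)$ relevant types. An *item* has a type and an integer *load* of that type. Items placed at points of $Y$ define a measure $\nu$ through their loads. The *volume* of a multiset of types is the sum of the corresponding $s_t$.

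**Classes and containers.** A *class* is a pair of integers $\kappa=(\ell,i)$ with $1<q_\ell\le R^pn$ and $0\le i<1/\delta$. Its *tolerance* is $w_\kappa=\delta q_\ell$. There are $O_\varepsilon(\log n)$ classes.

A bin $P$ with $q_P>1$ has class $(\ell(P),\lfloor\mu(P)/(\delta q_P)\rfloor)$. This is a class because $P$ is light and its parent is heavy. Bins with $q_P\le1$ contain no point of $X$ and have no class. An integer $v\in[1,n]$ has class $(\ell,\lfloor v/(\delta q_\ell)\rfloor)$, where $q_{\ell+1}\le v<q_\ell$.

A *container* of class $\kappa=(\ell,i)$ is a multiset of types whose volume is within $5w_\kappa$ of $iw_\kappa$. An element $t$ of it is *large* if $s_t>w_\kappa$, and *small* otherwise. The *kind* of a container is its class together with the multiset of its large elements. A container has at most $1/\delta+5$ large elements, taken from $O_\varepsilon(1)$ types. Hence there are only $O_\varepsilon(\log n)$ kinds.

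**The global part.** A *global solution* consists of a set $\mathcal L$ of blocks and a plan $(\pi_0,\nu_0)$ as in Lemma 9, with $|\mathcal L|+|\operatorname{supp}\nu_0|\le T$. Its value is $\operatorname{val}_{Z_0,K\delta M}(\pi_0,\nu_0)$. A point $y\in\operatorname{supp}\nu_0$ is a *slot*, and its class is that of the integer $\nu_0(y)$. The *signature* of the solution is the vector
$$\sigma_\kappa=\#\{\text{slots of class }\kappa\}-\#\{\text{bins of class }\kappa\text{ in blocks of }\mathcal L\}.$$
It has $O_\varepsilon(\log n)$ integer coordinates and $\ell_1$-norm $O_\Gamma(\log n)$. So there are polynomially many signatures.

For each signature we can find a global solution of least value in polynomial time. It suffices to add the following data to the state of $Q$ in Lemma 9: a bit telling whether the lowest proper ancestor of $Q$ at a cut level is in $\mathcal L$, the number $\mu_{Z_0}(Q)$, and the contributions of the subtree of $Q$ to the budget and to the signature.

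**The local parts.** We introduce one *agent* for each block, and $T$ *spare agents*. They have the following options.

- A block $U$ may choose a plan as in Lemma 9, whose measure $\nu$ is given by items placed in $Y_U$, and such that $|\nu(P)-\mu(P)|\le2\delta q_P$ for each of its bins. The *price* is $\operatorname{val}_{Z_U,a_U}(\pi,\nu)$. Bins without a class then hold no item. Every other bin yields a container of its class, formed by the types of its items.
- A block may instead *abstain*, at price 0, yielding nothing.
- A spare agent may yield nothing, or choose items of total load $v\in[1,n]$ and yield them as a container of the class of $v$. The price is 0.

These multisets are indeed containers: the load is within $3w_\kappa$ of $iw_\kappa$, and the volume is within $2w_\kappa$ of the load.

**Definition 5. (Mixture)**
A *mixture* for a signature $\sigma$ gives each agent a probability distribution over its options, so that the following hold in expectation:

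1. there are $k_t$ items of each type $t$;
2. for each class $\kappa$, the number of containers of class $\kappa$ is $\sigma_\kappa$ plus the number of all bins of class $\kappa$;
3. at most $T$ blocks abstain;
4. the number of containers of each kind is an integer.

Its price is the expected total price.

A mixture of least price, if one exists, can be computed in polynomial time. For a block we take the tree program of Lemma 9 and attach to each leaf in $Y_U$ a path with one node per type. The label of such a node gives the number of items of that type at the leaf, their total load, and the running total of the loads. Inside each bin, a further counter collects the large elements. A spare agent needs just one such path, whose states also record the class and the large elements. For abstention, we let the label variables of each node sum to 1 minus the probability of abstaining.

The price and the numbers of items and of containers of each kind are then additive. By Section 6, we obtain a mixed integer linear program of polynomial size. Its only integer variables are the $O_\varepsilon(\log n)$ numbers in condition 4. Theorem 3 solves it in polynomial time, and we recover distributions of polynomial support.

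The blocks that abstain need not be those of $\mathcal L$. The next lemma shows that agreement on the signature is enough.

**Lemma 10.** Given a global solution of value $V_0$ and a mixture of price $V_1$ for its signature, one can compute in polynomial time a plan $(\pi,\nu)$ with $\nu=\sum_{i=1}^k\lambda_i1_{c_i}$, $\lambda_i=(1\pm O(\delta))m_i$, and
$$\operatorname{val}_{X,4K\delta M}(\pi,\nu)\le V_0+V_1+O_\varepsilon\big(\tau(T+\log n)\big).$$

**Proof:**
Consider the linear program whose variables are the probabilities of the options used by the mixture. It has one equation per agent, and $O_\varepsilon(\log n)$ equations that keep fixed the expected numbers of items of each type, of containers of each kind, and of abstentions. Pass to a vertex of price at most $V_1$. At a vertex, all but $O_\varepsilon(\log n)$ agents use a single option.

A block outside $\mathcal L$ is *kept* if it uses a single option and does not abstain. The other blocks outside $\mathcal L$ are *reset*. There are at most $T+O_\varepsilon(\log n)$ reset blocks.

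Form a pool with the containers of all agents other than the kept blocks, weighted by their probabilities. Kept blocks contribute integers to every count. Hence the total weight $x_\varphi$ of each kind $\varphi$ in the pool is an integer, and so is the total amount of each type. By condition 2, the total weight of class $\kappa$ equals the number of slots of class $\kappa$ plus the number of bins of class $\kappa$ in reset blocks.

Replace the pool by $x_\varphi$ new containers of each kind $\varphi$. Each gets the large elements of $\varphi$ and an equal, possibly fractional, share of the small elements held by that kind. It is an average of old containers, so its volume is within $5w_\kappa$ of $iw_\kappa$.

Let $y_{b,t}$ be the amount of small elements of type $t$ in the new container $b$. Each sum $\sum_by_{b,t}$ is an integer. We round the entries to adjacent integers so that these sums are preserved and each tail $\sum_{t\ge r}y_{b,t}$ goes to its floor or its ceiling. This can be done in polynomial time, because the constraints come from two laminar families and are thus totally unimodular [17]. With $s_{-1}=0$, the small volume of $b$ is
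$$\sum_{r:\ s_r\le w_\kappa}(s_r-s_{r-1})\sum_{t\ge r}y_{b,t},$$
so it changes by at most $w_\kappa$.

Within each class, match the new containers arbitrarily with the slots and the bins of reset blocks. Each type $t$ now occurs exactly $k_t$ times overall, so the items can be identified with the indices $1,\dots,k$.

A slot $y$ with $\nu_0(y)=v$ receives a volume within $7w_\kappa\le7\delta R^pv$ of $v$. Place these items at $y$, with real loads proportional to the $s_t$ and summing to $v$. This realizes $\nu_0$ exactly, with loads $(1\pm O(\delta))m_i$.

In a reset block $U$, use the pairs $(x,x)$ for $x\in Z_U$. Place the items received by each bin $P$ at any point of $P$, with loads $s_t$. Then $|\nu(P)-\mu(P)|\le7\delta q_P$, so the allowance $3a_U$ covers all heavy cells. The light cells in $P$ have penalty at most $2\Delta_P^p(\mu(P)+\nu(P))=O(\tau)$. The value of this plan for $Z_U$ and $3a_U$ is therefore $O_\varepsilon(\tau)$.

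Finally, add the global plan and the plans of the kept and reset blocks. Their sets $Z$ partition $X$, and the kept plans have total value at most $V_1$. By Lemma 7 the allowances sum to at most $4K\delta M$. The bound follows from (3). □

We can now prove the main result.

**Theorem 11. (Approximation Scheme)**
For every integer $d\ge1$, rational $p\ge1$ and $\varepsilon>0$, there is a deterministic polynomial time algorithm that computes an $\varepsilon$-solution of every instance of SCC-$d$.

**Proof:**
The algorithm tries every seed, every power of two $\tau\in(1,n\Delta_L^p]$, every budget $T=O_\Gamma(\log n)$ and every signature. These are polynomially many choices. For each, it computes a best global solution and a best mixture, and applies Lemma 10 if both exist. It then applies Proposition 6 to the plan of least value.

Consider the seed, the threshold and the plans of Theorem 8, and let $T=|\mathcal L|+|\operatorname{supp}\nu_0|=O_\varepsilon(|\mathcal L|)$. Then $\mathcal L$ and $(\pi_0,\nu_0)$ form a global solution. Let the blocks of $\mathcal L$ abstain, let every other block choose $(\pi_U,\nu_U)$ with the optimal clusters as items, and give each group of clusters to its own spare agent. This is a mixture for the signature of that global solution.

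For this choice, Theorem 8 shows that the algorithm finds $V_0+V_1\le(1+O(\varepsilon))W^*$. By (5), the additional term in Lemma 10 is $O_\varepsilon(W^*/\Gamma)$, which is at most $\varepsilon W^*$ once $\Gamma$ is large enough. By Proposition 6 and Lemma 2, the output is an $O(\varepsilon)$-solution. Dividing $\varepsilon$ by a constant completes the proof. □

## 8. Conclusions

Clustering with exactly prescribed sizes is NP-hard to approximate even on the line. We have shown that an arbitrarily small relative error on the sizes removes this obstruction in every fixed dimension and for every rational $p\ge1$. The cost can then be brought within $1+\varepsilon$ of the optimum in polynomial time, whatever the number of clusters and the list of sizes.

The degree of our polynomial grows very quickly with $1/\varepsilon$, so the algorithm is not practical. It remains open whether a running time $f(\varepsilon)$ times a fixed polynomial is possible. Also, because of the rounding in Definition 2, a cluster with $m_i<1/\varepsilon$ may gain or lose one point. We do not know whether this can be avoided in dimension 1.
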